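\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\operatorname{SO}(3)}
\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\Large\bf Networked Attitude Observers on $\SO$ with One Time-Varying Reference Direction: Almost Global Convergence for High Gain and Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies a network of complementary filters on the special orthogonal group. Every vehicle measures one common, unknown, time-varying direction, and uses its neighbors' estimates of that direction as references. Gradient observers built from complete relative attitudes are known to be trapped by twisted states on long cycles. We show that a single moving direction removes these traps. Suppose that the gyros are exact and that the direction moves persistently with two bounded derivatives. Then, for every connected undirected graph, generic weights and every sufficiently large gain, almost all initial estimates converge exponentially to the true attitudes, up to a common rotation. The reason is that the motion couples the unmeasured angles through the potential of the complete graph. Sufficiently small gyro errors are tolerated. On a long ring, almost global convergence can fail for small gain, and it fails for large gain if a second, perpendicular direction is added.
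\end{abstract}

\section{Introduction}

Among attitude observers formulated directly on the special orthogonal group, the best known is the complementary filter of~\cite{Mahony}. It corrects the integrated gyro signal by comparing measured directions with reference directions. For references that change with time, almost global convergence without gyro bias is proved in~\cite{Trumpf} under persistent excitation, and a semiglobal result with a projected bias estimate is given in~\cite{Grip}. Gamagedara, Lee and Chang~\cite{GLC} proved that the unmodified filter is locally exponentially stable if there are two non-parallel references and the gain is large compared with their rate of change. Their analysis treats the motion of the references as a perturbation, and their experiment obtains the references from a motion capture system.

This paper examines the global behavior of the same high-gain regime when the external system is replaced by other vehicles. A group of vehicles observes one common direction, such as the line of sight to a distant moving beacon, without knowing its inertial coordinates. Each vehicle runs the complementary filter and takes its references from its neighbors.

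There is a topological reason to expect failure. As $\SO$ is not simply connected, gradient consensus on a long cycle has stable twisted states, in which neighbors nearly agree while the errors wind around the group~\cite{Sarlette,Markdahl}. Existing results avoid this obstruction in three ways. The first restricts the graph to a tree or a complete graph~\cite{Sarlette,BT,BBT}. The second leaves the group, by auxiliary Euclidean variables~\cite{Sarlette,QR} or by relaxation to a larger Stiefel manifold~\cite{MB}. The third reshapes the coupling to suit the network~\cite{Tron}. The closest work is~\cite{MTG}, which proves almost global consensus on the two-sphere for every connected graph, and treats $\SO$ by adding a specially designed protocol for the remaining angle.

We show that none of these measures is needed when there is exactly one direction and it keeps moving. With exact gyros, generic weights and a sufficiently large gain, the plain filter converges almost globally on every connected undirected graph (Theorem~\ref{thm:main}). For arbitrary weights, the measure of the failing initial estimates tends to zero as the gain grows (Theorem~\ref{thm:all}). Both the large gain and the absence of a second direction matter, as shown on a ring (Theorem~\ref{thm:ring}). Thus the rank condition used for local stability in~\cite{GLC} can destroy almost global convergence in a network.

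The mechanism has two stages. First, the vehicles agree quickly on the measured direction, which leaves one undetermined angle per vehicle. Then the motion of the direction makes these angles drift. The drift turns out to be a gradient flow in which the graph determines only the metric. The potential is that of the complete graph, or of a star if one vehicle knows the direction, and it has no spurious minima. To pass from this picture to an almost global statement, we prove that the disagreement function on the sphere is Morse--Bott for generic weights on any graph. To our knowledge, both this fact and the reduced flow are new.

\section{Problem Formulation}

\subsection{Mathematical Preliminaries}

We write $\langle A,B\rangle=\tr(A^TB)$, and $\|\cdot\|$ is the associated norm unless stated otherwise. The unit sphere of $\Re^3$ is $\Sph^2$, the standard basis is $e_1,e_2,e_3$, and the hat map is given by $\hat xy=x\times y$. The $N$-torus is $\T^N$, the vector of ones is $\one$, and $z^*$ is the complex conjugate of $z$. The terms null and almost every refer to Lebesgue measure in charts.

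Let $V$ be a smooth function with $\min V=0$ on a compact manifold without boundary. It has the \emph{strict saddle property} if its Hessian has a negative eigenvalue at every critical point with $V>0$. It is \emph{Morse--Bott} if, near every critical point, the critical set is a submanifold whose tangent space is the kernel of the Hessian.

The next lemma concerns perturbed gradient flows. Its proof is a cone argument of the kind used for normally hyperbolic manifolds~\cite{HPS}; see~\cite{AP} for a related result with isolated equilibria. The symbol $\Delta$ denotes the difference between two curves.

\begin{lemma}\label{lem:avoid}
Let $\mathcal M\subset\Re^p$ be a compact submanifold with the induced metric, and let $V$ be Morse--Bott on $\mathcal M$ with the strict saddle property. For every $\alpha>0$ there is $\varepsilon>0$ with the following property. Consider a family of $C^1$ curves $(x,r):[0,\infty)\to\mathcal M\times\Re^q$, $q\geq0$, and write $x'=-\grad V(x)+g$ along each. Suppose that
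\begin{itemize}
\item[(a)] $\|g\|\leq\varepsilon$ along every curve;
\item[(b)] if two curves satisfy $\|\Delta r\|\leq\|\Delta x\|$ at some time, then $\|\Delta g\|\leq\varepsilon\|\Delta x\|$ from that time on.
\end{itemize}
Then there are null sets $\mathcal N_n\subset\mathcal M\times\Re^q$ such that every curve either satisfies $V(x(\tau))<\alpha$ for all large $\tau$, or has $(x(n),r(n))\in\mathcal N_n$ for some integer $n\geq0$.
\end{lemma}

By isometric embedding, the lemma applies to any compact Riemannian manifold. Proofs are collected in the Appendix.

\subsection{Networked Observer Design Problem}

Consider vehicles $0,1,\ldots,N$, with $N\geq1$. Their attitudes $R_i\in\SO$, gyro measurements and direction measurements satisfy
\begin{equation}
\dot R_i=R_i\hat\Omega_i,\quad \Omega_{z_i}=\Omega_i+\gamma_i,\quad b_i=R_i^Ts(t).
\end{equation}
The angular velocities $\Omega_i(t)$ and gyro errors $\gamma_i(t)$ are continuous, and $s(t)\in\Sph^2$ is the common direction. Let $B_\gamma(t)=\max_i\|\gamma_i(t)\|$. We write $i\sim j$ if the distinct vehicles $i$ and $j$ communicate. Vehicle $j$ has a constant weight $w_j>0$, and all vehicles use a gain $k_R(t)>0$, which may be constant.

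\begin{assumption}\label{as:graph}
The communication graph is fixed, undirected and connected.
\end{assumption}

\begin{assumption}\label{as:rate}
The direction is $C^2$, the gain is $C^1$, and for some $d>0$ and all $t\geq0$,
\[
\|\dot s\|\leq d,\quad \|\ddot s\|\leq d,\quad |\dot k_R|\leq d\,k_R .
\]
\end{assumption}

A rotation about a fixed $s$ cannot be detected, so the direction has to move.

\begin{assumption}\label{as:PE}
There are $c,T>0$ such that
\[
\frac1T\int_t^{t+T}\|\dot s(t')\|^2\,dt'\geq c\quad\text{for all }t\geq0 .
\]
\end{assumption}

Two cases are treated together. In the \emph{unanchored} case, labeled $\chi=1$, no vehicle knows $s$. This is the case of main interest, and the goal is to recover the attitudes up to one common rotation. In the \emph{anchored} case, labeled $\chi=0$, vehicle $0$ knows $s$ and gives it to its neighbors. The goal is then to recover the other attitudes exactly.

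\section{Networked Attitude Observer on $\SO$}

\subsection{Error Variables}

Let $\bar R_i\in\SO$ be the estimate of $R_i$. In the anchored case we set $\bar R_0=R_0$ and $\gamma_0=0$. Define
\begin{equation}
Q_i=\bar R_iR_i^T,\qquad E=\max_i\|Q_i-Q_0\|.
\end{equation}
The goal in both cases is $E\to0$.

Let $F(t)\in\SO$ solve $\dot F=(s\times\dot s)^\wedge F$ with $F(0)e_3=s(0)$, and put $\nu=F^T\dot s$. Then $Fe_3=s$, $\nu\perp e_3$ and $\dot F=F(e_3\times\nu)^\wedge$. As $F\dot\nu$ is the part of $\ddot s$ orthogonal to $s$, we have $\|\nu\|,\|\dot\nu\|\leq d$. The relative errors in this frame are
\begin{equation}
Z_i=F^TQ_0^TQ_iF,\qquad x_i=Z_ie_3 ,
\end{equation}
so that $Z_0=I$, $x_0=e_3$ and $E=\max_i\|Z_i-I\|$. The disagreement about the direction is the following function of $Z=(Z_1,\ldots,Z_N)\in\SO^N$, where each edge is counted once:
\begin{equation}
\Psi=\sum_{i\sim j}w_iw_j(1-x_i\cdot x_j).
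\end{equation}

It vanishes exactly when $Z_i=\exp(\theta_i\hat e_3)$ for some $\theta\in\T^N$. With $\theta_0=0$ and $w_\Sigma=\sum_{i=0}^Nw_i$, define a second error function on this torus by
\begin{equation}\label{eqn:U}
U=\begin{cases}
\sum_{i}w_i(1-\cos\theta_i),&\chi=0,\\[2pt]
\sum_{i<j}\frac{w_iw_j}{w_\Sigma}(1-\cos(\theta_i-\theta_j)),&\chi=1.
\end{cases}
\end{equation}
These sums run over all vehicles and all pairs, so $U$ does not depend on the graph.

\begin{lemma}\label{lem:MB}
Under Assumption~\ref{as:graph}, the following hold.
\begin{itemize}
\item[(i)] For all positive weights, $\Psi$ and $U$ have the strict saddle property. The only zero of $U$ is $\theta=0$, where its Hessian is positive-definite.
\item[(ii)] There is a nonzero polynomial $\mathcal P$, depending only on the graph, such that $\Psi$ and $U$ are Morse--Bott whenever $\mathcal P(w_0,\ldots,w_N)\neq0$.
\end{itemize}
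\end{lemma}

Part (i) is known~\cite{Sarlette,MB,MTG}, and its short proof is included. We call the weights \emph{generic} if $\mathcal P(w)\neq0$. This holds with probability one if each vehicle draws its weight independently and uniformly from $[1,2]$.

\subsection{Observer and Its Convergence}

Vehicle $j$ sends its neighbors the single vector $w_j\bar s_j$, where $\bar s_j=\bar R_jb_j$. Every vehicle other than an anchor runs
\begin{align}
\dot{\bar R}_i&=\bar R_i[\Omega_{z_i}-k_Re_{R_i}]^\wedge,\label{eqn:obs}\\
e_{R_i}&=\sum_{j:\,j\sim i}w_j\bar R_i^T\bar s_j\times b_i .\label{eqn:eR}
\end{align}
This is the filter of~\cite{Mahony,GLC} without the bias integrator, with the $\bar s_j$ as its reference directions.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:PE} hold and let the weights be generic. There are $\epsilon,\sigma,C>0$, depending only on the graph, the weights and $c,d,T$, such that the following hold in both cases whenever
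\begin{equation}\label{eqn:gain}
k_R(t)\geq1/\epsilon,\qquad k_R(t)B_\gamma(t)\leq\epsilon
\end{equation}
for all large $t$.
\begin{itemize}
\item[(i)] If $\int_0^\infty dt/k_R=\infty$, then for almost every initial estimate
\[
\limsup_{t\to\infty}E(t)\leq C\limsup_{t\to\infty}k_R(t)B_\gamma(t).
\]
If also $B_\gamma\equiv0$, then for almost every initial estimate
\[
E(t)=O\Big(\exp\Big(-\sigma\int_0^t\frac{dt'}{k_R(t')}\Big)\Big).
\]
\item[(ii)] If $k_R$ is constant and $B_\gamma\equiv0$, then $E=0$ is locally exponentially stable. For almost every initial estimate, all $Q_i$ converge exponentially to one constant rotation, which is $I$ in the anchored case.
\item[(iii)] If $\int_0^\infty dt/k_R<\infty$, then $E$ fails to converge to zero for a nonempty open set of initial estimates.
\end{itemize}
\end{theorem}

The threshold $1/\epsilon$ need not be known. With exact gyros, the single schedule $k_R=\sqrt{1+t}$ gives almost global convergence for every connected graph, all generic weights and every direction satisfying Assumptions~\ref{as:rate} and~\ref{as:PE}.

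Equal weights need not be generic. They are covered by the following weaker statement.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as:graph}--\ref{as:PE} hold, let $B_\gamma\equiv0$, and let the positive weights be arbitrary. For almost every initial estimate there is $k_0$, depending on that estimate, such that $E\to0$ exponentially for every constant $k_R\geq k_0$. In particular, the measure of the set of initial estimates for which $E\not\to0$ tends to zero as $k_R\to\infty$.
\end{theorem}

\subsection{Reduced Dynamics}

For every vehicle running \eqref{eqn:obs},
\begin{equation}\label{eqn:Q}
\dot Q_i=k_R\Big[\sum_{j:\,j\sim i}w_jQ_is\times Q_js\Big]^\wedge Q_i+Q_i(R_i\gamma_i)^\wedge .
\end{equation}
Put $\omega_i=\sum_{j:\,j\sim i}w_jx_i\times x_j$ and $\xi_i=e_3\times\nu+F^TR_i\gamma_i$. Then
\begin{equation}\label{eqn:Z}
\dot Z_i=k_R(\omega_i-\chi\omega_0)^\wedge Z_i+Z_i\hat\xi_i-\hat\xi_0Z_i .
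\end{equation}

Let $L$ be the Laplacian with edge weights $w_iw_j$, with row and column $0$ deleted. It is positive-definite by Assumption~\ref{as:graph}. With $W=\diag(w_1,\ldots,w_N)$, define
\[
D=W^{-1}+\frac{\chi}{w_0}\one\one^T,\qquad M=DL .
\]
The derivative of $\Psi$ along $\delta Z_i=\hat u_iZ_i$ is $-\sum_iw_iu_i\cdot\omega_i$. Also, $\sum_{i=0}^Nw_i\omega_i=0$ gives $\omega_i-\chi\omega_0=\sum_{j\geq1}D_{ij}w_j\omega_j$. Hence the first term of \eqref{eqn:Z} is $-k_R\grad\Psi$ for the metric $\sum_{i,j}(D^{-1})_{ij}u_i\cdot u_j$.

From here on, vectors indexed by $1,\ldots,N$ with real or complex entries carry the norm $\|u\|^2=\sum_{i,j}L_{ij}u_i^*u_j$. The torus carries the corresponding flat metric, and $\|\theta\|$ is the distance to $0$. In this metric, $M$ is self-adjoint with smallest eigenvalue $\lambda>0$, and the negative gradient of $U$ is
\begin{equation}
f(\theta)=-L^{-1}\nabla U(\theta).
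\end{equation}

\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:graph}--\ref{as:PE} hold with any positive weights, and let \eqref{eqn:gain} hold for all $t\geq0$ with $\epsilon$ sufficiently small. There are constants $\alpha,C,C_2>0$, depending only on the graph, the weights and $c,d,T$, and time-dependent coordinates $(\varphi,\rho)\in\T^N\times\mathbb C^N$ near $\{\Psi=0\}$, with the following properties.
\begin{itemize}
\item[(i)] The set $\mathcal D=\{\|\rho\|\leq C_2\epsilon\}$ is positively invariant. Every solution with $\Psi<\alpha$ for all large $t$ enters it.
\item[(ii)] On $\mathcal D$ we have $E\leq C(\|\varphi\|+\|\rho\|)$ and
\begin{align}
\dot\varphi&=a(t)\{f(\varphi)+g(t,\varphi,\rho)\},\label{eqn:phi}\\
\dot\rho&=-k_RM\rho+u(t,\varphi,\rho),\label{eqn:rho}
\end{align}
where $C^{-1}\leq ak_R\leq C$ and
\begin{gather}
\|g\|+\|\partial_\varphi g\|\leq C\epsilon,\label{eqn:b1}\\
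\|\partial_\rho g\|+\|u\|+\|\partial_\varphi u\|+\|\partial_\rho u\|\leq C,\label{eqn:b2}\\
\|g(t,0,0)\|+\|u(t,0,0)\|\leq Ck_RB_\gamma .\label{eqn:b3}
\end{gather}
\end{itemize}
\end{lemma}

Here $\varphi$ is a small correction of $\theta$. To leading order, the unmeasured angles obey
\begin{equation}\label{eqn:slow}
L\dot\theta=-\frac{\|\dot s\|^2}{k_R}\nabla U(\theta).
\end{equation}
The graph enters only through $L$. It changes the paths and the rates, but it cannot create a local minimum of $U$.

The results have four limitations: (i) the gain threshold comes from compactness and is not explicit; (ii) the rate in \eqref{eqn:slow} is of order $1/k_R$, so a larger gain slows the final convergence; (iii) a gyro bias is tolerated as in \eqref{eqn:gain}, but it is not estimated; (iv) we do not know whether Theorem~\ref{thm:main} holds for all non-generic weights.

\section{Analytical Examples}

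\subsection{A Ring of Vehicles}

On a ring, twisted states reappear when the gain is lowered or a sensor is added.

\begin{theorem}\label{thm:ring}
Let the graph be the cycle $0\sim1\sim\cdots\sim N\sim0$ with $N\geq80$. Let $w_i\in[1,2]$ and $B_\gamma\equiv0$, and let $k_R$ be constant. In each of the following situations, anchored or not, $E\not\to0$ for a nonempty open set of initial estimates.
\begin{itemize}
\item[(i)] The direction is $s=(\cos t,\sin t,0)$, and $k_R$ is sufficiently small.
\item[(ii)] Two perpendicular $C^1$ directions with bounded derivatives are measured, $e_{R_i}$ is the sum of the two expressions \eqref{eqn:eR}, and $k_R$ is sufficiently large.
\end{itemize}
\end{theorem}

The proof adapts the homotopy argument of~\cite{Markdahl}. In (ii), suppose that the weights are generic and one direction satisfies Assumptions~\ref{as:rate} and~\ref{as:PE}. Then, for large gain, \emph{discarding} the other measurement restores almost global convergence.

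\subsection{Synchronization without Communication}

Theorem~\ref{thm:main} also yields a feedback law. Each body steers one axis toward the same axis of its neighbors, and turns about a perpendicular axis. It needs no internal state, and senses only that one axis of each neighbor.

\begin{corollary}\label{cor:sync}
On a connected undirected graph with generic weights, let $\dot R_i=R_i\hat\Omega_i$ with
\[
\Omega_i=\kappa e_2+\sum_{j:\,j\sim i}w_j\,e_3\times R_i^TR_je_3 .
\]
If $\kappa>0$ is a sufficiently small constant, then $R_i^TR_j\to I$ exponentially for all $i,j$ and almost all initial attitudes. If $\kappa=(1+t)^{-1/3}$, a choice independent of the network, then $R_i^TR_j\to I$ for all $i,j$ and almost all initial attitudes.
\end{corollary}

\section*{Appendix}

We write $k$ for $k_R$. The constant $C$ may change from line to line, and it never depends on the small parameters being chosen.

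\subsection{Proof of Lemma \ref{lem:avoid}}
\begin{proof}
Let $\mathcal C$ be the set of critical points with $V>0$. It is compact, since the critical set has finitely many components. We choose small constants $\ell$, $\delta$ and $\varepsilon$, in this order.

Let $\mu>0$ be a lower bound for $\|\grad V\|$ at distance at least $\delta/2$ from the critical set. If $\varepsilon\leq\min\{\mu/2,1\}$, then $V'\leq-\mu^2/2$ there. The speed of $x$ is bounded. So every visit to a point at distance at least $\delta$ from the critical set is followed by a decrease of $V$ by some $\beta>0$ independent of $\varepsilon$.

Choose finitely many regular values of $V$ that meet every open subinterval of $[0,\max V]$ of length $\beta$. For small $\varepsilon$, we have $V'<0$ on these levels, so each is crossed at most once. Hence such visits eventually stop. For large $\tau$, every curve therefore stays within $\delta$ of $\{V=0\}$, where $V<\alpha$ if $\delta$ is small, or stays within $\delta$ of $\mathcal C$.

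Let $\mathcal N_n$ consist of the values at time $n$ of the curves that stay within $\delta$ of $\mathcal C$ for all $\tau\geq n$. It remains to show that $\mathcal N_n$ is null.

Let $H(x)$ be the Riemannian Hessian, extended by zero on the normal space. Its rank is locally constant on $\mathcal C$. Hence there is $b>0$ such that its spectrum lies in $(-\infty,-5b]\cup[-b,\infty)$ on a fixed neighborhood of $\mathcal C$. The spectral projector $\Pi(x)$ of the first part is smooth there. It is nonzero by the strict saddle property, and its range is tangent to $\mathcal M$. If $x$ is within $\delta$ of $\mathcal C$ and $\tilde x=x+\Delta x\in\mathcal M$ with $\|\Delta x\|\leq\ell$, Taylor's theorem gives
\begin{multline}\label{eqn:taylor}
\|\grad V(\tilde x)-\grad V(x)-H(x)\Delta x\|\\
\leq C(\delta+\ell)\|\Delta x\| .
\end{multline}

Take two of the curves defining $\mathcal N_n$, and put
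\[
J=\|\Pi(x)\Delta x\|^2-\|(I-\Pi(x))\Delta x\|^2 .
\]
Suppose that at time $n$
\begin{equation}\label{eqn:cone}
\|\Delta r\|<\|\Delta x\|<\ell,\qquad J>0 .
\end{equation}
We have $\|\Pi'\|\leq C(\delta+\varepsilon)$. By (b) and \eqref{eqn:taylor}, as long as $\|\Delta x\|\leq\ell$,
\begin{align*}
J'&\geq10b\|\Pi\Delta x\|^2-2b\|(I-\Pi)\Delta x\|^2\\
&\quad-C(\ell+\delta+\varepsilon)\|\Delta x\|^2\;\geq\;6bJ,
\end{align*}
provided that $C(\ell+\delta+\varepsilon)\leq4b$. Thus $\|\Delta x\|$ reaches $\ell$ with $J>0$. At that time $\|H\Delta x\|\geq5b\ell/\sqrt2$. But both gradients in \eqref{eqn:taylor} have norm at most $C\delta$, so $\|H\Delta x\|\leq C(\delta+\ell^2)$. This is a contradiction if $\ell$ is small and $\delta\leq\ell^2$.

Therefore no two points of $\mathcal N_n$ satisfy \eqref{eqn:cone}. In a chart, every point of $\mathcal N_n$ is then the vertex of a truncated open cone that misses $\mathcal N_n$. The axis of the cone is $(v,0)$, with $v\neq0$ in the range of $\Pi$. So $\mathcal N_n$ has no density point. It is null by the Lebesgue density theorem, which holds for the outer measure of an arbitrary set.
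\end{proof}

\subsection{Proof of Lemma \ref{lem:MB}}
\begin{proof}
We first regard $\Psi$ as a function on $(\Sph^2)^{N+1}$, with $x_0$ free. Both properties are preserved by pulling back along the submersion $\SO^{N+1}\to(\Sph^2)^{N+1}$. The pullback is invariant under a common left rotation, so they also hold on the slice $Z_0=I$.

Let $X$ have rows $x_i^T$. Let $A_{ij}=w_iw_j$ if $i\sim j$, and $A_{ij}=0$ otherwise. With $c_{ij}=x_i\cdot x_j$, put
\[
S=\diag\Big(\sum_jA_{ij}c_{ij}\Big)-A .
\]
Call $Y\in\Re^{(N+1)\times3}$ tangent if its rows satisfy $y_i\perp x_i$. By Lagrange multipliers, $X$ is critical if and only if $SX=0$, and the Hessian is then $Y\mapsto\langle Y,SY\rangle$. A tangent $Y$ is in its kernel if and only if
\begin{equation}\label{eqn:ker}
\Lambda X+SY=0\quad\text{for some diagonal }\Lambda .
\end{equation}

\emph{Strict saddles of $\Psi$.} Sum the Hessian over the three choices $y_i=(I-x_ix_i^T)e_l$, $l=1,2,3$. Since $\sum_{i,j}S_{ij}c_{ij}=0$, the sum is
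\[
\sum_{i,j}S_{ij}(1+c_{ij}^2)=-\sum_{i,j}A_{ij}(1-c_{ij})^2 .
\]
This is negative if $\Psi>0$.

\emph{Morse--Bott property of $\Psi$.} The set $\{(w,X):SX=0\}$ is semialgebraic. It is therefore a finite union of smooth semialgebraic manifolds, on each of which $S$ has constant rank. By the semialgebraic Sard theorem, the critical values of their projections to $w\in\Re^{N+1}$ form a semialgebraic set of dimension at most $N$. Such a set lies in the zero set of a nonzero polynomial; see~\cite[Chs.~2, 9]{BCR} for these facts. Fix $w$ outside that zero set and a critical point $X$. Let the columns of $K$ be a basis of $\ker S$.

For any diagonal $\Theta$, there is a smooth curve through $(w,X)$, within its manifold, with $w'=\Theta w$. Denote its velocity in $X$ by $Y_\Theta$, which is tangent. As $A'=\Theta A+A\Theta$, we have $S'=\Theta S+S\Theta+\Lambda_\Theta$ for some diagonal $\Lambda_\Theta$. The rank of $S$ is constant, so $K$ extends smoothly along the curve. Differentiating $SX=0$ and $SK=0$ gives
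\begin{gather}
\Lambda_\Theta X+S(\Theta X+Y_\Theta)=0,\label{eqn:star}\\
K^T\Lambda_\Theta K=0.\label{eqn:star2}
\end{gather}

We draw two conclusions. First, suppose that a tangent $Y$ satisfies \eqref{eqn:ker}. The inner product of \eqref{eqn:star} with $Y$ gives
\[
0=\langle SY,\Theta X+Y_\Theta\rangle=-\tr(\Lambda\Theta).
\]
As $\Theta$ is arbitrary, $\Lambda=0$. So the kernel of the Hessian consists of the tangent $Y$ with $SY=0$.

Second, for diagonal $\Lambda$,
\begin{equation}\label{eqn:imp}
K^T\Lambda X=0\quad\Longrightarrow\quad K^T\Lambda K=0 .
\end{equation}
Indeed, the columns of $\Lambda X$ then lie in the range of $S$. Splitting a preimage into normal and tangent parts gives $\Lambda X+S(\Theta X+Y)=0$, with $\Theta$ diagonal and $Y$ tangent. Subtract \eqref{eqn:star} and apply the first conclusion to obtain $\Lambda=\Lambda_\Theta$. Now \eqref{eqn:star2} proves \eqref{eqn:imp}.

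Write $X=KP_0$. For $P$ of the same size as $P_0$, let $\Phi(P)$ be the diagonal part of $KPP^TK^T$. Within the diagonal matrices, let $\mathcal W$ be the orthogonal complement of $\{\Lambda:K^T\Lambda K=0\}$. We have
\begin{align*}
\langle\Lambda,\Phi(P)\rangle&=\tr(P^TK^T\Lambda KP),\\
\langle\Lambda,\mathbf D\Phi(P_0)\,\delta P\rangle&=2\langle\delta P,K^T\Lambda X\rangle .
\end{align*}
The first identity shows that $\Phi$ takes values in $\mathcal W$. The second, with \eqref{eqn:imp}, shows that $\mathbf D\Phi(P_0)$ is onto $\mathcal W$.

Hence $\{KP:\Phi(P)=I\}$ is a submanifold near $X$, and its tangent space at $X$ is the kernel of the Hessian. Its points have unit rows and are annihilated by $S$, so they are critical. By the implicit function theorem, all critical points near $X$ lie in a submanifold whose dimension is that of the kernel. The two submanifolds therefore coincide near $X$. Thus $\Psi$ is Morse--Bott.

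\emph{The function $U$.} For $\chi=0$, all claims are immediate from \eqref{eqn:U}. For either case, put
\begin{equation}\label{eqn:m}
z_i=e^{\mathrm i\theta_i},\qquad m=\frac{w_0+\chi\sum_{i\geq1}w_iz_i}{w_0+\chi\sum_{i\geq1}w_i}.
\end{equation}
Direct differentiation gives
\begin{equation}\label{eqn:dU}
\partial U/\partial\theta_i=-w_i\Im(z_i^*m).
\end{equation}
Now let $\chi=1$, so that $U=\frac12w_\Sigma(1-|m|^2)$. As $U$ is invariant under a common shift of the angles, we may let $\theta_0$ vary as well.

At a critical point with $m\neq0$, we have $z_i=\pm m/|m|$ for all $i$. Let $p_i=\pm w_i$ with the same signs, so that $\sum_ip_i>0$. The Hessian is
\[
w_\Sigma^{-1}\Big\{\Big(\sum_ip_i\Big)\diag(p)-pp^T\Big\}.
\]
Its kernel consists only of the common shifts. If some $p_i<0$, the $i$-th diagonal entry is negative. Otherwise the point is the minimum $\theta=0$.

At a point with $m=0$, the Hessian is the nonzero form $-w_\Sigma|\mathbf Dm\,\delta\theta|^2$. If no signed sum $\sum_i\pm w_i$ vanishes, the $z_i$ are not collinear there, so $\mathbf Dm$ is onto $\mathbb C$. Then $\{m=0\}$ is a submanifold tangent to the kernel of the Hessian. Multiplying the earlier polynomial by all signed sums gives $\mathcal P$.
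\end{proof}

\subsection{Proof of Lemma \ref{lem:red}}
\begin{proof}
\emph{Coordinates.} Identify $e_3^\perp$ with $\mathbb C$, and let $\eta_i$ be the projection of $x_i$ onto it, so that $\eta_0=0$. Where $x_{i3}=x_i\cdot e_3>0$, write
\[
Z_i=\Gamma(x_i)\exp(\theta_i\hat e_3),
\]
where $\Gamma(x)$ is the smallest rotation taking $e_3$ to $x$. Then $(\theta,\eta)$ are smooth coordinates near $\{\Psi=0\}$. For a point $x$ with projection $\eta=e^{\mathrm i\psi}\sin\beta$, we have $\Gamma=\exp(\psi\hat e_3)\exp(\beta\hat e_2)\exp(-\psi\hat e_3)$. The spatial angular velocity of $\Gamma$ thus has the component
\begin{equation}\label{eqn:conn}
(\cos\beta-1)\dot\psi=-\frac{\Im(\eta^*\dot\eta)}{1+x\cdot e_3}
\end{equation}
along $x$.

Put $\zeta=k\eta$ and
\begin{equation}\label{eqn:v}
v=\nu+\chi\sum_{j:\,j\sim0}w_j\zeta_j=\nu+\frac{\chi}{w_0}\one^TL\zeta .
\end{equation}
By \eqref{eqn:Z}, the spatial angular velocity of $Z_i$ is
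\[
k\omega_i+Z_i(e_3\times\nu)-e_3\times v+O(B_\gamma).
\]
The first two terms are orthogonal to $x_i$. Taking the component along $x_i$ and using \eqref{eqn:conn}, we get
\begin{equation}\label{eqn:theta}
\dot\theta_i=\Im\Big[\eta_i^*\Big(v+\frac{\dot\eta_i}{1+x_{i3}}\Big)\Big]+O(B_\gamma).
\end{equation}
Taking the cross product with $x_i$ and projecting onto $e_3^\perp$, we get
\begin{multline*}
\dot\eta_i=k\sum_{j:\,j\sim i}w_j\{\eta_j-(x_i\cdot x_j)\eta_i\}+z_i\nu-x_{i3}v\\
+O(\|\eta\|^2+B_\gamma),
\end{multline*}
with $z_i$ as in \eqref{eqn:m}. Both $x_i\cdot x_j$ and $x_{i3}$ equal $1+O(\|\eta\|^2)$, so
\begin{equation}\label{eqn:eta}
\dot\eta=-M\zeta+(z-\one)\nu+O(k\|\eta\|^3+\|\eta\|^2+B_\gamma).
\end{equation}
Each remainder here is a finite sum of fixed smooth functions of $(\theta,\eta)$, vanishing to the indicated order in $\eta$, multiplied by $k$, by a component of $\nu$, or by a component of some $F^TR_j\gamma_j$.

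It follows that on a fixed neighborhood $\|\eta\|\leq\delta_1$,
\begin{equation}\label{eqn:etab}
\tfrac{d}{dt}\|\eta\|\leq-\tfrac12\lambda k\|\eta\|+C .
\end{equation}
Choose $\alpha$ so that $\{\Psi<\alpha\}$ lies in this neighborhood. Since $|\dot k|\leq dk$, for small $\epsilon$ we have $\frac{d}{dt}\|\zeta\|\leq k(-\frac14\lambda\|\zeta\|+C)$ there. So a solution that stays in $\{\Psi<\alpha\}$ eventually satisfies $\|\zeta\|\leq C_0:=8C/\lambda$. Define
\begin{equation}
\rho=\zeta-M^{-1}(z-\one)\nu .
\end{equation}
Such a solution eventually satisfies $\|\rho\|\leq C_1$, for a constant $C_1$.

\emph{Expansion.} On $\{\|\rho\|\leq C_1\}$, write $O_1(\delta)$ for a function that is bounded by $C\delta$, together with its first derivatives in $(\theta,\rho)$. By \eqref{eqn:gain} and the form of the remainders, \eqref{eqn:eta} and \eqref{eqn:theta} become
\begin{align}
\dot\eta&=-M\rho+O_1(\epsilon/k),\nonumber\\
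k\dot\theta_i&=\Im\big[\zeta_i^*\{v-\tfrac12(M\rho)_i\}\big]+O_1(\epsilon).\label{eqn:ktheta}
\end{align}
As $\dot\nu$ and $\dot k/k$ are bounded,
\begin{align*}
\dot\rho&=k\dot\eta+\frac{\dot k}{k}\zeta-\frac{d}{dt}\{M^{-1}(z-\one)\nu\}\\
&=-kM\rho+O_1(1).
\end{align*}
This is \eqref{eqn:rho}, and it implies
\begin{equation}\label{eqn:rhob}
\tfrac{d}{dt}\|\rho\|\leq-\lambda k\|\rho\|+C .
\end{equation}
Part (i) follows with $C_2=2C/\lambda$.

\emph{The leading term.} At $\rho=0$, the definition of $M$ and \eqref{eqn:v} give $L\zeta=W(z\nu-v\one)$. Substituting this into \eqref{eqn:v} yields $v=m\nu$, and therefore
\[
(L\zeta)_i=w_i(z_i-m)\nu .
\]
The matrix $L$ is real, and $v$ is common to all vehicles. Hence, by \eqref{eqn:dU},
\begin{align*}
\sum_jL_{ij}\Im(\zeta_j^*v)&=|\nu|^2w_i\Im\{(z_i-m)^*m\}\\
&=-|\nu|^2\,\partial U/\partial\theta_i .
\end{align*}
Thus \eqref{eqn:ktheta} reads
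\begin{equation}\label{eqn:pre}
k\dot\theta=|\nu|^2f(\theta)+g_0+O_1(\epsilon).
\end{equation}
Here $g_0$ is a polynomial in the real and imaginary parts of $\rho$, without constant term. Its coefficients and their $\theta$-derivatives are bounded.

\emph{Averaging.} As $\nu$ may vanish at times, we apply a standard near-identity transformation~\cite{Khalil}. With $p=|\nu|^2/k$, let
\begin{align*}
a(t)&=\frac1T\int_0^Tp(t+t')\,dt',\\
h(t)&=\int_0^T\Big(1-\frac{t'}{T}\Big)p(t+t')\,dt'.
\end{align*}
Then $\dot h=a-p$ and $0\leq h\leq Ta$. Assumptions~\ref{as:rate} and~\ref{as:PE} give $ce^{-dT}\leq ak\leq d^2e^{dT}$.

Set $\varphi=\theta+hf(\theta)$. For small $\epsilon$, this is a diffeomorphism of $\T^N$ that fixes $0$ and differs from the identity by $O_1(\epsilon)$. From \eqref{eqn:pre},
\begin{align*}
\dot\varphi&=\dot\theta+(a-p)f(\theta)+h\,\mathbf Df(\theta)\dot\theta\\
&=af(\varphi)+k^{-1}\{g_0+O_1(\epsilon)\}.
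\end{align*}
This proves \eqref{eqn:phi}, \eqref{eqn:b1} and \eqref{eqn:b2} on $\mathcal D$.

The point $(\varphi,\rho)=(0,0)$ is $Z_i=I$ at every time, and there $\dot Z_i=\hat\xi_i-\hat\xi_0=O(B_\gamma)$. So $\dot\varphi=O(B_\gamma)$ and $\dot\rho=O(kB_\gamma)$ at this point, which gives \eqref{eqn:b3}. Finally, $E\leq C(\|\theta\|+\|\eta\|)\leq C(\|\varphi\|+\|\rho\|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The flow of \eqref{eqn:Z} between two finite times is a diffeomorphism, so it preserves null sets and open sets. We may therefore assume \eqref{eqn:gain} for all $t\geq0$. A null set of values $Z(0)$ corresponds to a null set of initial estimates, by Fubini's theorem. In Steps 1--3, assume $\int_0^\infty dt/k=\infty$, so that $\int_0^\infty a\,dt=\infty$.

\emph{Step 1: agreement on the direction.} In the time $\tau=\int_0^tk$, equation \eqref{eqn:Z} is the gradient flow of $\Psi$, perturbed by a vector field whose $C^1$ norm in $Z$ is at most $C\epsilon$. By Lemma~\ref{lem:MB}, Lemma~\ref{lem:avoid} applies with $q=0$ when $\epsilon$ is small. So almost every solution has $\Psi<\alpha$ for all large $t$. By Lemma~\ref{lem:red}, it enters $\mathcal D$.

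\emph{Step 2: agreement on the angles.} Fix an integer $t_0$, and consider all solutions that lie in $\mathcal D$ at time $t_0$. Put $r=\rho/\sqrt\epsilon$. Embed $\T^N$ isometrically, and take differences in the ambient space, whose distance is comparable to the intrinsic one. For two such solutions, \eqref{eqn:b1} and \eqref{eqn:b2} give
\begin{align*}
\|\Delta g\|&\leq C(\epsilon\|\Delta\varphi\|+\sqrt\epsilon\,\|\Delta r\|),\\
\|\Delta u\|&\leq C(\|\Delta\varphi\|+\sqrt\epsilon\,\|\Delta r\|).
\end{align*}
Whenever $\|\Delta r\|=\|\Delta\varphi\|>0$, it follows for small $\epsilon$ that
\[
\frac{d}{dt}(\|\Delta r\|-\|\Delta\varphi\|)\leq\Big(-\frac\lambda\epsilon+\frac{C}{\sqrt\epsilon}\Big)\|\Delta r\|<0 .
\]
If both differences vanish, the solutions coincide. So the inequality $\|\Delta r\|\leq\|\Delta\varphi\|$ persists once it holds, and it implies $\|\Delta g\|\leq C\sqrt\epsilon\,\|\Delta\varphi\|$. Thus, in the time $\tau=\int_{t_0}^ta$, the curves $(\varphi,r)$ satisfy (a) and (b) of Lemma~\ref{lem:avoid} for $V=U$.

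By Lemma~\ref{lem:MB}(i), there are $\delta_0,\lambda_0>0$ such that
\[
\varphi^TLf(\varphi)\leq-3\lambda_0\|\varphi\|^2\quad\text{for }\|\varphi\|\leq\delta_0 .
\]
By \eqref{eqn:b1}, the set $\mathcal D_0=\mathcal D\cap\{\|\varphi\|\leq\delta_0\}$ is positively invariant for small $\epsilon$. Apply Lemma~\ref{lem:avoid} with a sublevel set of $U$ contained in $\{\|\varphi\|\leq\delta_0\}$, and take the union of the exceptional sets over $t_0$. This shows that almost every solution enters $\mathcal D_0$.

\emph{Step 3: convergence in $\mathcal D_0$.} Let $\mathcal V=\max\{\|\varphi\|,\|r\|\}$. From \eqref{eqn:b1}--\eqref{eqn:b3},
\[
\|g\|\leq C(\sqrt\epsilon\,\mathcal V+kB_\gamma),\quad \|u\|\leq C(\mathcal V+kB_\gamma).
\]
For small $\epsilon$ and $\mathcal V>0$, we obtain
\begin{align*}
\tfrac{d}{dt}\|\varphi\|&\leq a(-2\lambda_0\mathcal V+CkB_\gamma)&&\text{if }\mathcal V=\|\varphi\|,\\
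\tfrac{d}{dt}\|r\|&\leq-\frac{\lambda}{2\epsilon}\mathcal V+\frac{C}{\sqrt\epsilon}kB_\gamma&&\text{if }\mathcal V=\|r\|.
\end{align*}
As $a\leq C\epsilon$, there is a constant $C_3$ such that the upper right derivative satisfies
\begin{equation}\label{eqn:V}
D^+\mathcal V\leq-\lambda_0a\mathcal V\quad\text{whenever }\mathcal V>C_3kB_\gamma .
\end{equation}
Since $E\leq C\mathcal V$ and $a\geq1/(Ck)$, this proves (i).

For constant $k$, the function $\mathcal V$ is comparable to $E$ near $E=0$, uniformly in time. So \eqref{eqn:V} gives local exponential stability when $B_\gamma\equiv0$. By \eqref{eqn:Q}, $\|\dot Q_i\|\leq CkE$, and (ii) follows from (i).

\emph{Step 4: the converse.} If $\int_0^\infty dt/k<\infty$, take a large $t_0$. Consider the states at time $t_0$ in the interior of $\mathcal D$ with $\varphi$ near $\pi\one$. Afterwards $\varphi$ moves by at most $C\int_{t_0}^\infty a\,dt$, which is small. Hence $\theta$ stays away from $0$, and this proves (iii).
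\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
We use the following standard consequence of the {\L}ojasiewicz and center-stable manifold theorems; see~\cite[Sec.~1.2]{MB}. For an analytic function with the strict saddle property on a compact analytic Riemannian manifold, almost every gradient descent trajectory converges to a single global minimizer.

By Lemma~\ref{lem:MB}(i), the basin $\mathcal B$ of $0$ for $\varphi'=f(\varphi)$ is thus open and of full measure. Likewise, almost every solution of $Z'=-\grad\Psi$ converges to a point $Z_i=\exp(\theta_i^\infty\hat e_3)$. This flow commutes with the maps $Z_i\mapsto Z_i\exp(\vartheta_i\hat e_3)$, $\vartheta\in\T^N$. They preserve Haar measure and shift $\theta^\infty$ by $\vartheta$. By Fubini's theorem, $\theta^\infty\in\mathcal B$ for almost every $Z(0)$.

Fix such a $Z(0)$ and a small $\delta>0$, and put $\epsilon=1/k$. By continuous dependence in the time $kt$, there is $\tau_1$ such that, for all large $k$, the solution of \eqref{eqn:Z} satisfies $\|\eta\|+\|\theta-\theta^\infty\|\leq\delta$ at $t_1=\tau_1/k$. From then on, \eqref{eqn:etab} gives
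\[
\|\eta(t)\|\leq\delta e^{-\lambda k(t-t_1)/2}+\frac{C_0}{4k}.
\]
For large $k$, it follows that $\|\zeta\|\leq C_0$ for $t\geq1$. By \eqref{eqn:rhob}, the solution then lies in $\mathcal D$ at $t=2$. Also, \eqref{eqn:theta} and \eqref{eqn:eta} give $\|\dot\theta\|\leq C\|\eta\|(1+k\|\eta\|)$, so
\[
\|\varphi(2)-\theta^\infty\|\leq C(\delta+1/k).
\]

For small $\delta$ and large $k$, the point $\varphi(2)$ thus lies in a fixed compact subset of $\mathcal B$. The flow of $f$ carries this set into $\{\|\varphi\|<\delta_0/2\}$ in finite time. By \eqref{eqn:phi} and \eqref{eqn:b1}, the solution enters $\mathcal D_0$ for all large $k$. The invariance of $\mathcal D_0$ and Step 3 above do not use genericity, so $E\to0$ exponentially. The last claim follows by bounded convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ring}}
\begin{proof}
On $\SO^N$, with $Z_0=I$, let
\[
\Psi_2=\sum_{i\sim j}w_iw_j\sum_{l=1}^2(1-Z_ie_l\cdot Z_je_l).
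\]
If $Z_i^TZ_j$ is a half turn about a unit vector $n$, that edge contributes $2w_iw_j(2-n_1^2-n_2^2)\geq2$. So on $\{\Psi_2<2\}$, neighbors are joined by unique shortest geodesics of the bi-invariant metric. These form a loop in $\SO$ whose homotopy class is locally constant. The loop is contractible when $E$ is small.

At the twisted state $Z_i=\exp(\frac{2\pi i}{N+1}\hat e_3)$, the loop is not contractible, and $\Psi_2\leq16\pi^2/(N+1)<2$. By Sard's theorem and compactness, there is an interval $[\beta_1,\beta_2]$ of regular values of $\Psi_2$, with $\beta_1<\beta_2$, strictly between this bound and $2$. It suffices to show that solutions starting in $\{\Psi_2<\beta_1\}$ stay in $\{\Psi_2<2\}$.

For (i), put $Z_i=Q_0^TQ_i$. As in \eqref{eqn:Z}, we have $\dot Z=-k\grad\Psi_t$, where $\Psi_t=\sum_{i\sim j}w_iw_j(1-Z_is\cdot Z_js)$. The mean of $\Psi_t$ over a period is $\frac12\Psi_2$. So $\Psi_2$ varies by $O(k)$ during one period, and its net change is
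\[
-\pi k\|\grad\Psi_2\|^2+O(k^2).
\]
For small $k$, this is negative for every period that starts with $\Psi_2\in[\beta_1,\beta_2]$. Hence $\Psi_2\leq\beta_1+O(k)<2$ at all times.

For (ii), let $P(t)\in\SO$ have the two directions as its first two columns, and put $Z_i=P^TQ_0^TQ_iP$. Then $\dot Z=-k\grad\Psi_2+O(1)$. For large $k$, we have $\dot\Psi_2<0$ on the level $\beta_1$, so $\{\Psi_2<\beta_1\}$ is positively invariant.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sync}}
\begin{proof}
Let $\psi=\int_0^t\kappa$, $s=\exp(\psi\hat e_2)e_3$ and $Q_i=R_i\exp(-\psi\hat e_2)$. With $\psi$ as the time variable, the $Q_i$ satisfy \eqref{eqn:Q} in the unanchored case, with $\gamma_i=0$ and $k_R=1/\kappa$. The direction satisfies Assumptions~\ref{as:rate} and~\ref{as:PE} with $c=d=T=1$. For constant $\kappa\leq\epsilon$, apply Theorem~\ref{thm:main}(ii).

For $\kappa=(1+t)^{-1/3}$, both $\psi$ and $k_R$ tend to infinity, and
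\[
\frac1{k_R}\Big|\frac{dk_R}{d\psi}\Big|=\frac{|\dot\kappa|}{\kappa^2}\leq\frac13,\quad\int_0^\infty\frac{d\psi}{k_R}=\int_0^\infty\kappa^2dt=\infty .
\]
So Theorem~\ref{thm:main}(i) applies.
\end{proof}

\end{document}
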